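\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\title{A Short Proof of Consistency and Asymptotic Normality in a Linear
Errors-in-Variables Model with Heteroscedastic Measurement Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
When covariates are observed with noise of unknown and unequal variances, a linear
model can be fitted by the generalized method of moments (GMM) estimator of Nghiem
and Potgieter, which stacks moment-corrected and phase function estimating equations.
The existing consistency proof goes through uniform convergence of the GMM criterion.
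This paper gives a shorter proof that avoids it. Because the moment-corrected
equations are affine in the parameter, the estimation error is controlled by the size
of the estimating equations at the true value, and that size is found by elementary
variance calculations. The argument gives a rate and needs no compactness. It also
leads to a direct proof of asymptotic normality, in which any moment of order greater
than two replaces the fourth.
\end{quotation}

\section{Introduction}

Additive noise in the covariates biases least squares, and correcting the bias takes
information about the noise or about the shape of the covariate distribution; see
\citet{carroll2006}. This paper concerns the case where each observation has its own
unknown error distribution and is measured at least twice.

Moment methods for errors-in-variables (EIV) regression go back to
\citet{reiersol1941}, and \citet[Section 5.4]{buonaccorsi2010} covers moment
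correction with unequal variances. A second approach uses the phase function, that
is, the characteristic function divided by its modulus. It was developed for
deconvolution by \citet{delaigle2016} and for regression by \citet{nghiem2020}.
\citet{np2025}, hereafter NP, join the two approaches by GMM \citep{hansen1982}.
Their main result, Theorem~1, is consistency under two finite moments. Its proof
applies uniform laws of large numbers to the estimating equations and their
derivatives, deduces a Lipschitz bound and uniform convergence for the criterion,
computes the limit, and invokes the extremum theorem of \citet{newey1994}. For their
Theorem~2, asymptotic normality, NP refer to a general GMM theorem from the same
source. We know of no other proof of either result.

Our consistency proof replaces this chain by one deterministic inequality and two
variance calculations. The phase function equations are evaluated only at the true
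parameter, and the only limit theorem used is the law of large numbers for
\textit{iid} variables. The ingredients have precedents. \citet[Theorem 3.1]{pakes1989}
observed that consistency needs only an estimating function that is small at the
truth and bounded away from zero elsewhere. Pairing distinct replicates underlies
their use as instruments \citep{carroll2006} and the correction of \citet{huang2000}.
For normality we extract a linear term in the manner of \citet{hoeffding1948} and
then use the usual GMM linearization. What we add is the observation that, for this
estimator, these devices remove the need for any analysis over the whole parameter
space.

Section 2 sets out the model and the two sets of equations. Section 3 states the
results and compares them with those of NP, and Section 4 concludes. All proofs are
in the Supplementary Materials.

\section{Moment-corrected and phase function equations}

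\subsection{Model and conditions}

For $j=1,\ldots,n$ we observe $y_j$, an error-free vector $Z_j$ that includes the
intercept, and $n_j\ge2$ replicates $W_{jk}$, where
\begin{equation}
y_j=X_j^\top\beta_0+Z_j^\top\gamma_0+\varepsilon_j,\qquad
W_{jk}=X_j+U_{jk},\quad k=1,\ldots,n_j,
\label{model}
\end{equation}
and $U_{jk}$ has mean zero and finite covariance $\Sigma_j$. Write
$\theta_0=(\beta_0^\top,\gamma_0^\top)^\top\in\mathbb R^d$ and
$\xi_j=(X_j^\top,Z_j^\top)^\top$. From now on $U_{jk}$ and $W_{jk}$ are padded with
zeros to length $d$. Put
\[
U_j=\frac1{n_j}\sum_kU_{jk},\qquad T_j=\xi_j+U_j,\qquad
\sigma_j^2=\E|U_j|^2=\frac{\tr\Sigma_j}{n_j},
\]
so that $T_j$ is the observed covariate vector with its replicates averaged. Here
$|\cdot|$ is the Euclidean or Frobenius norm. We write $\|Y\|_s=(\E|Y|^s)^{1/s}$,
and $C$ is a constant, independent of $n$, $j$ and $t$, that may change from line to
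line.

\begin{condition}\label{c:ind}
The variables $\xi_j$, $\varepsilon_j$ and $U_{jk}$, over all $j$ and $k$, are
mutually independent, and the pairs $(\xi_j,\varepsilon_j)$ are identically
distributed.
\end{condition}
This is Condition C1 of NP, as explained in the paragraph that follows it there.

\begin{condition}\label{c:sym}
Each $\varepsilon_j$ and each $U_{jk}$ is symmetric about zero.
\end{condition}
Condition C3 of NP asks in addition for positive characteristic functions, which we
do not need.

\begin{condition}\label{c:two}
$\E|\xi_1|^2$ and $\E\varepsilon_1^2$ are finite, $H=\E(\xi_1\xi_1^\top)$ is
nonsingular, and
\[
\delta_n^2:=\frac1{n^2}\sum_{j=1}^n(1+\sigma_j^4)\to0 .
\]
\end{condition}
This is NP's assumption of two finite moments, with the rank and growth requirements
behind their proof written out; see Section~\ref{s:compare}. Bounded variances give
$\delta_n=O(n^{-1/2})$.

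\begin{condition}\label{c:r}
For some $r>2$, the quantities $\E|\xi_1|^r$, $\E|\varepsilon_1|^r$ and
$\sup_{j,k}\E|U_{jk}|^r$ are finite.
\end{condition}
Only asymptotic normality uses this condition. Condition C2 of NP, read uniformly in
$j$, implies it with $r=4$.

\subsection{Moment correction}

With
$\hat\Sigma_j=\{n_j(n_j-1)\}^{-1}\sum_{k<l}(W_{jk}-W_{jl})(W_{jk}-W_{jl})^\top$,
the gradient of the corrected least squares criterion is
\begin{equation}
S_L(\theta)=2H_n\theta-\frac2n\sum_{j=1}^nT_jy_j,\qquad
H_n=\frac1n\sum_{j=1}^n\big(T_jT_j^\top-n_j^{-1}\hat\Sigma_j\big).
\label{SL}
\end{equation}
This is the vector that NP denote by $\hat S_L$. It is affine in $\theta$.

\subsection{Phase function criterion}

Fix a cutoff $t^*<\infty$ and an integrable kernel $K\ge0$ on $[0,t^*]$. Throughout,
$q_1,\ldots,q_n$ are nonrandom weights, possibly depending on $n$, with $q_j\ge0$,
$\sum_jq_j=1$ and $\max_jq_j=O(n^{-1})$. Define
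\[
A(t,\theta)=\sum_{j=1}^nq_je^{itT_j^\top\theta},\qquad
B(t)=\frac1n\sum_{j=1}^ne^{ity_j},\qquad
R(t,\theta)=\im(A\bar B).
\]
The phase function criterion of NP is $\tilde D(\theta)=\int_0^{t^*}R^2K\,dt$. With
$\nabla$ denoting differentiation in $\theta$, its gradient is
\[
S_D(\theta)=2\int_0^{t^*}R\,\nabla R\,K\,dt .
\]
Let $M=\sum_jq_j|T_j|^2$. Since $|B|\le1$ and $\sum_jq_j|T_j|\le M^{1/2}$, we have
for all $\theta$
\begin{equation}
|R|\le1,\qquad|\nabla R|\le tM^{1/2},\qquad|\nabla^2R|\le t^2M .
\label{deriv}
\end{equation}

\section{The GMM estimator}

\subsection{Consistency and asymptotic normality}

Let $S=(S_L^\top,S_D^\top)^\top$. Let $\Omega_n$ be a positive definite $2d\times2d$
matrix, possibly random, with largest eigenvalue $\lambda_n$ and condition number
$\kappa_n$. The GMM estimator $\hat\theta$ is any measurable minimizer of
\[
Q(\theta)=S(\theta)^\top\Omega_n^{-1}S(\theta)
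\]
over a set $\Theta\subseteq\mathbb R^d$ containing $\theta_0$. NP take $\Theta$
compact, which ensures that a minimizer exists; we use compactness for nothing else.
They take $\Omega_n$ to be the covariance $\Omega_S$ of the estimating equations,
and they also allow a consistent estimator of it or any other positive definite
matrix.

All the probability needed for consistency is in the following lemma.

\begin{lemma}\label{lem}
Under Conditions \ref{c:ind}--\ref{c:two}, $\E|H_n-H|\to0$ and
$\E|S(\theta_0)|\le C\delta_n$.
\end{lemma}

Section S1 proves the lemma with one variance calculation for each block of $S$.

\begin{theorem}\label{thm1}
In model \eqref{model}, under Conditions \ref{c:ind}--\ref{c:two},
\[
|\hat\theta-\theta_0|=\kappa_n^{1/2}\,O_p(\delta_n).
\]
In particular, $\hat\theta$ is consistent if $\Omega_n$, up to a scalar factor, is a
fixed positive definite matrix or converges in probability to one. If also the
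$\sigma_j$ are bounded, then $\hat\theta-\theta_0=O_p(n^{-1/2})$.
\end{theorem}

The proof, in Section S2, uses only Lemma~\ref{lem}, the affine form \eqref{SL} and
the inequality $Q(\hat\theta)\le Q(\theta_0)$. We turn next to the limit
distribution. Let $J(\theta)$ be the $2d\times d$ Jacobian of $S$.

\begin{theorem}\label{thm2}
In model \eqref{model}, let Conditions \ref{c:ind}--\ref{c:r} hold and let
$\theta_0$ be interior to $\Theta$. Suppose that $\E J(\theta_0)\to P_1^\top$, that
$n\Var\{S(\theta_0)\}\to\Omega_S$, and that $\Omega_n$ converges in probability to a
fixed positive definite $\Omega_*$. Then
\[
n^{1/2}(\hat\theta-\theta_0)\stackrel{d}{\to}N(0,G\Omega_SG^\top),\qquad
G=(P_1\Omega_*^{-1}P_1^\top)^{-1}P_1\Omega_*^{-1}.
\]
For $\Omega_*=\Omega_S$, the covariance is $(P_1\Omega_S^{-1}P_1^\top)^{-1}$.
\end{theorem}

The proof is in Section S3. It shows that the sequences defining $P_1$ and
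$\Omega_S$ are bounded, so these limits always exist along subsequences.
Condition~\ref{c:r} admits $t_{2.5}$ errors with bounded scales, which NP simulate
but their Theorem~2 excludes.

\subsection{Relation to the original statements}\label{s:compare}

Theorems \ref{thm1} and \ref{thm2} give Theorems 1 and 2 of NP. Three points that
are implicit there have been made explicit here.

\emph{Rank and growth.} NP use nonsingularity of $H$ when they solve the limiting
moment equations. It is necessary: if $Hv=0$, then $\theta_0$ and $\theta_0+v$
generate the same data. Some control of the $\sigma_j$ is also necessary, as
Section S4.1 gives a Gaussian model in which no estimator is consistent. In NP this
control enters through the uniform laws of \citet{hoadley1971} and
\citet{potscher1989}, which require a dominating function whose moments of some
order above one are bounded, at least on average. Since the equations are quadratic
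in $U_j$, the corresponding bound is $n^{-1}\sum_j\E|U_j|^{2+\eta}=O(1)$ for some
$\eta>0$. This bound gives $\max_j\sigma_j^2=o(n)$ and $\sum_j\sigma_j^2=O(n)$, and
hence $\delta_n\to0$.

\emph{Tuning.} NP's proof takes the $q_j$ outside expectations and keeps $t^*$ in
the limiting criterion. It thus treats both as nonrandom, as we do, although their
implementation chooses them from the data.

\emph{The matrix $\Omega_S$.} NP write $\Omega_S=\Var\{S(\theta_0)\}$, but their
limiting criterion and limiting covariance both treat $\Omega_S$ as a fixed
invertible matrix. It therefore stands for the limit of $n\Var\{S(\theta_0)\}$.
Scalar factors do not affect $\hat\theta$, so our theorems cover both this limit and
the finite-sample covariance as choices of $\Omega_n$. Section S4.2 adds a bound for
the case, not treated by NP's proof, in which $n\Var\{S(\theta_0)\}$ approaches a
singular matrix.

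\section{Conclusion}

The two blocks of the GMM system have separate roles in the consistency proof. The
moment-corrected block locates the parameter, and the phase function block need only
be small at the truth. Uniform convergence, compactness and positivity of the
characteristic functions are then unnecessary.

We have not treated data-driven weights or cutoffs. Inequality \eqref{key} remains
valid for them, so when $\kappa_n=O_p(1)$ their consistency reduces to the single
check $S_D(\theta_0)\stackrel{p}{\to}0$.

\newpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\centerline{\Large\bf Supplementary Materials}

\section{Proof of Lemma 1}

In the moment-corrected block, subtracting $\hat\Sigma_j/n_j$ cancels every squared
error and leaves products of independent factors. In the phase function block,
symmetry makes the product of the two means real.

\medskip\noindent\textbf{Moment-corrected block.}
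Since $W_{jk}-W_{jl}=U_{jk}-U_{jl}$, expanding $\hat\Sigma_j$ gives
\[
\Delta_j:=U_jU_j^\top-\frac{\hat\Sigma_j}{n_j}
=\frac1{n_j(n_j-1)}\sum_{k<l}\big(U_{jk}U_{jl}^\top+U_{jl}U_{jk}^\top\big).
\]
The terms of this sum are centered and uncorrelated, so
$\E|\Delta_j|^2\le2(\tr\Sigma_j)^2/\{n_j(n_j-1)\}\le4\sigma_j^4$. Substituting
$T_j=\xi_j+U_j$ and $y_j=\xi_j^\top\theta_0+\varepsilon_j$ in \eqref{SL},
\begin{align}
H_n-\frac1n\sum_j\xi_j\xi_j^\top
&=\frac1n\sum_j\big(\xi_jU_j^\top+U_j\xi_j^\top+\Delta_j\big),\notag\\
S_L(\theta_0)
&=\frac2n\sum_j\big\{(\xi_jU_j^\top+\Delta_j)\theta_0-T_j\varepsilon_j\big\}.
\label{SL0}
\end{align}
On each right-hand side the summands are independent and centered, with second
moments at most $C(1+\sigma_j^4)$. Both right-hand sides therefore have $L^2$ norm
at most $C\delta_n$. Also $n^{-1}\sum_j\xi_j\xi_j^\top\to H$ in $L^1$, by the law of
large numbers for integrable \textit{iid} variables. Hence $\E|H_n-H|\to0$.

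\medskip\noindent\textbf{Phase function block.}
Take $\theta=\theta_0$, and let $\phi$ be the characteristic function of
$\xi_1^\top\theta_0$. By independence,
\[
a:=\E A=\phi(t)\sum_jq_j\,\E e^{itU_j^\top\theta_0},\qquad
b:=\E B=\phi(t)\,\E e^{it\varepsilon_1}.
\]
By symmetry both are real multiples of $\phi(t)$, so $a\bar b$ is real. Thus
\begin{equation}
|R|=|\im(A\bar B-a\bar b)|\le|A-a|+|B-b|,
\label{R0}
\end{equation}
and $\|R\|_2\le(\sum_jq_j^2)^{1/2}+n^{-1/2}\le Cn^{-1/2}$. Moreover
$\E M\le Cn^{-1}\sum_j(1+\sigma_j^2)\le Cn\delta_n^2$. By \eqref{deriv} and the
Cauchy--Schwarz inequality,
\[
\E|S_D(\theta_0)|\le2\int_0^{t^*}\|R\|_2\,t\,(\E M)^{1/2}K\,dt\le C\delta_n .
\]
This proves the lemma. \qed

\section{Proof of Theorem 1}

For both $\theta=\hat\theta$ and $\theta=\theta_0$ we have
$|S_L(\theta)|^2\le|S(\theta)|^2\le\lambda_nQ(\theta)\le\lambda_nQ(\theta_0)$.
By \eqref{SL}, $2H_n(\hat\theta-\theta_0)=S_L(\hat\theta)-S_L(\theta_0)$. Therefore
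\begin{equation}
|H_n(\hat\theta-\theta_0)|^2\le\lambda_nQ(\theta_0)\le\kappa_n|S(\theta_0)|^2 .
\label{key}
\end{equation}
By Lemma~\ref{lem} and Markov's inequality, $S(\theta_0)=O_p(\delta_n)$, and with
probability tending to one the smallest eigenvalue of the symmetric matrix $H_n$ is
at least half that of $H$. Hence
$|\hat\theta-\theta_0|=\kappa_n^{1/2}O_p(\delta_n)$. \qed

\section{Proof of Theorem 2}

We prove a central limit theorem for $S(\theta_0)$, find the limit of the Jacobian,
and solve the first-order condition. Unless shown otherwise, $A$, $R$ and their
derivatives are evaluated at $\theta_0$, and all bounds are uniform in
$t\in[0,t^*]$.

We use the inequality of \citet{mz1937} in the following form: for $s\ge2$ and
independent centered random vectors $Y_j$ of fixed dimension,
$\|\sum_jY_j\|_s^2\le C_s\sum_j\|Y_j\|_s^2$. Let $g=\im(\bar b\,\E\nabla A)$, a
nonrandom vector. Then
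\begin{equation}
|g|\le|\E\nabla A|,\qquad
|\nabla R-g|\le|\nabla A-\E\nabla A|+|\E\nabla A|\,|B-b| .
\label{g}
\end{equation}
Under Condition~\ref{c:r} the norms $\|T_j\|_r$ are bounded, and hence so are
$\E\nabla A$, $g$ and $\|M\|_{r/2}$. The moment inequality, \eqref{R0} and \eqref{g}
give, for every $1\le s<\infty$,
\begin{equation}
\|A-a\|_s+\|B-b\|_s+\|R\|_s+\|\nabla R-g\|_r=O(n^{-1/2}).
\label{mom}
\end{equation}

\medskip\noindent\textbf{Central limit theorem.}
Let $R_1=\im\{(A-a)\bar b+a(\bar B-\bar b)\}$. Since $a\bar b$ is real,
\[
R\,\nabla R-R_1g=R\,(\nabla R-g)+\im\{(A-a)(\bar B-\bar b)\}\,g .
\]
The right side has $L^2$ norm $O(n^{-1})$, by H\"older's inequality and \eqref{mom}
with $s=2r/(r-2)$ and $s=4$. Now $nR_1$ is a sum of uniformly bounded centered
terms, one for each observation. The summands in \eqref{SL0} have bounded $r$th
moments, since each product in them has independent factors. Consequently
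\[
n^{1/2}S(\theta_0)=n^{-1/2}\sum_{j=1}^n\psi_{nj}+e_n,\qquad\|e_n\|_2=O(n^{-1/2}),
\]
where $\psi_{n1},\ldots,\psi_{nn}$ are independent and centered, and
$\sup_{n,j}\|\psi_{nj}\|_r<\infty$. The covariance of the leading term is bounded
and differs from $n\Var\{S(\theta_0)\}$ by $o(1)$. Lyapunov's theorem, applied to
each linear combination with positive limiting variance, yields
$n^{1/2}S(\theta_0)\stackrel{d}{\to}N(0,\Omega_S)$.

\medskip\noindent\textbf{Jacobian.}
The two blocks of $J(\theta)$ are $2H_n$ and
$2\int_0^{t^*}(\nabla R\,\nabla R^\top+R\,\nabla^2R)K\,dt$, with $R$ evaluated at
$\theta$. Let $\Gamma_n$ be the bounded nonrandom matrix with blocks $2H$ and
$2\int_0^{t^*}gg^\top K\,dt$. By \eqref{mom},
\[
\|\nabla R\,\nabla R^\top-gg^\top\|_1\to0,\qquad
\|RM\|_1\le\|R\|_{r/(r-2)}\|M\|_{r/2}\to0 .
\]
With \eqref{deriv} and Lemma~\ref{lem}, this gives
$\|J(\theta_0)-\Gamma_n\|_1\to0$. So $\Gamma_n\to P_1^\top$ and
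$J(\theta_0)\stackrel{p}{\to}P_1^\top$. The upper block of $P_1^\top$ is $2H$, so
$P_1$ has rank $d$.

By \eqref{deriv}, moving from $\theta_0$ to $\theta$ changes $R$ by at most
$tM^{1/2}|\theta-\theta_0|$ and $\nabla R$ by at most $t^2M|\theta-\theta_0|$. Hence
\[
|J(\theta)-J(\theta_0)|\le CM^{3/2}|\theta-\theta_0|
+C\int_0^{t^*}M\,|R(t,\theta_0)|\,K\,dt .
\]
Here $M=O_p(1)$ and the integral is $o_p(1)$. By Theorem~\ref{thm1},
$J\stackrel{p}{\to}P_1^\top$ uniformly on the segment from $\theta_0$ to
$\hat\theta$.

\medskip\noindent\textbf{First-order condition.}
Let $\tilde J$ be the average of $J$ over that segment. With probability tending to
one, $\hat\theta$ is interior to $\Theta$, and then
\[
0=J(\hat\theta)^\top\Omega_n^{-1}S(\hat\theta)
=J(\hat\theta)^\top\Omega_n^{-1}\{S(\theta_0)+\tilde J\,(\hat\theta-\theta_0)\}.
\]
The matrix $J(\hat\theta)^\top\Omega_n^{-1}\tilde J$ converges in probability to the
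invertible matrix $P_1\Omega_*^{-1}P_1^\top$. Therefore
$n^{1/2}(\hat\theta-\theta_0)=-G\,n^{1/2}S(\theta_0)+o_p(1)$, and the theorem
follows. \qed

\section{Two remarks on the hypotheses}

Neither remark is used in the proofs above.

\subsection{The variances cannot be arbitrary}

Take one error-prone covariate, $Z_j=1$, $n_j=2$, $\gamma_0=0$ and $\beta_0=\pm1$.
Let $X_j$ and $\varepsilon_j$ be $N(0,1)$, and let $U_{jk}$ be $N(0,4j^2)$. Every
moment is finite. With $V_j=\beta_0X_j$, the law of $(V_j,y_j)$ is the same for both
signs. Given this pair, the two replicates are independent $N(\beta_0V_j,4j^2)$. The
Kullback--Leibler divergence between the two laws of the sample is therefore at most
$\sum_j2\,\E(2V_j)^2/(8j^2)\le\pi^2/6$. By Pinsker's inequality their total
variation distance is at most $\pi/\sqrt{12}<1$ for all $n$. No estimator is
consistent under both signs.

\subsection{A nearly singular covariance matrix}

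Assume Conditions \ref{c:ind}--\ref{c:two}, and let $\Omega_n=\Var\{S(\theta_0)\}$
be invertible for each $n$. We show that
\begin{equation}
|\hat\theta-\theta_0|=O_p\big\{\delta_n(1+\kappa_n/n)^{1/2}\big\}.
\label{exact}
\end{equation}
With bounded variances, this gives consistency whenever $\kappa_n=o(n^2)$. We make
no claim for faster growth.

By \eqref{g} and $\E M\le Cn\delta_n^2$, we have $|g|\le Cn^{1/2}\delta_n$ and
$\|\nabla R-g\|_2\le C\delta_n$ at $\theta_0$. As $|R|\le1$, it follows that
$\|R\,\nabla R\|_2\le|g|\,\|R\|_2+\|\nabla R-g\|_2\le C\delta_n$. Together with
\eqref{SL0}, this gives $\lambda_n\le\E|S(\theta_0)|^2\le C\delta_n^2$.

Next, as in \citet{nghiem2020}, write
$R=n^{-1}\sum_{j,m}q_j\sin\{t(T_j^\top\theta_0-y_m)\}$. Each difference
$T_j^\top\theta_0-y_m=(\xi_j-\xi_m)^\top\theta_0+U_j^\top\theta_0-\varepsilon_m$ is
symmetric, so $\E R=0$ and $|\E(R\,\nabla R)|\le\|R\|_2\|\nabla R-g\|_2$. Thus
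$\mu=\E S(\theta_0)$ satisfies $|\mu|\le Cn^{-1/2}\delta_n$. Finally
$\E Q(\theta_0)=2d+\mu^\top\Omega_n^{-1}\mu$, so the first inequality in \eqref{key}
gives
\[
\E|H_n(\hat\theta-\theta_0)|^2\le2d\lambda_n+\kappa_n|\mu|^2
\le C\delta_n^2(1+\kappa_n/n).
\]
Since $H_n\stackrel{p}{\to}H$, this proves \eqref{exact}.

\end{document}
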